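# An Accuracy Barrier for Barzilai–Borwein Step Sizes Built from Accumulated Fisher Information under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic trust-region method **TRishBB v3** recomputes a Barzilai–Borwein step size every $m$ iterations, replacing the Hessian by the Fisher matrix accumulated from the last $m_F$ gradients. We prove a lower bound on its error under additive Gaussian noise of total variance $\sigma^2$ and effective rank $r$. Take any $L$-smooth strongly convex quadratic with condition number $\kappa$ whose Hessian commutes with the noise covariance, and let $r$ exceed a fixed multiple of $\log 2\kappa$. If $m_F\le m$ and the smoothing parameter is at least $1/2$, then in the long run an expected fraction of at least $1/5$ of the iterates have optimality gap above an absolute constant times $\min\{\tau\sigma^2,r/m,1\}$. Here $\tau$ is the smallest of $1/L$ and the user's step-size caps. Weaker bounds cover longer memories and smooth strongly convex objectives. We also solve an isotropic example exactly in a high-dimensional, noise-dominated limit. It shows that the bound is sharp up to a constant for $m_F=m$.

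**Keywords:** stochastic trust-region algorithms; Barzilai–Borwein step length; empirical Fisher matrix; lower bounds.

# 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and is accessed through stochastic gradients $g_k$, as when a finite sum is sampled in mini-batches.

The Trust-Region-ish (TRish) method [3] moves along $-g_k$ by a distance governed by three parameters $(\alpha,\gamma_1,\gamma_2)$. The TRishBB methods of [1], which also appear in the work of Bellavia, Morini and Yousefi [2], take a Barzilai–Borwein (BB) step [4] instead whenever it fits in the trust region. The third variant, TRishBB v3, obtains this step from the accumulated Fisher Information Matrix (aFIM) of the last $m_F$ gradients and divides it by the cycle length $m$.

The convergence theory in [1] uses only a lower safeguard on the BB parameter. It leaves open how much accuracy the BB rule itself provides. With the true Hessian, the division by $m$ would give an error of order $\sigma^2/m$ on a fixed quadratic, where $\sigma^2$ is the noise variance.

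We show that the aFIM behaves differently. Suppose the noise is additive and Gaussian, its effective rank $r$ is at least a fixed multiple of $\log2\kappa$, the memory satisfies $m_F\le m$, and the smoothing parameter is at least $1/2$. Then on **every** strongly convex quadratic whose Hessian commutes with the noise covariance, the long-run average error is at least an absolute constant times

$$\min\Big\{\tau\sigma^2,\ \frac rm,\ 1\Big\},\qquad \tau=\min\{\alpha\gamma_2,\ \mu_{\max},\ 1/L\}. \tag{1}$$

The first term is the order of the error of the stochastic gradient (SG) method with constant step $\tau$. The other two do not depend on the size of the noise. In particular, when $r\ge m$ the BB rule cannot push the error below an absolute constant unless $\tau\sigma^2$ is already small. No upper bound on $\alpha$ is required.

Section 2 states the algorithm. Section 3 proves (1), together with weaker bounds for longer memories and nonquadratic objectives. Section 4 computes the exact limiting error in an example that matches (1), and Section 5 concludes.

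**Notation.**

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_k=f(x_k)-f^\star$ for the error. The symbol $\mathbb E_k$ denotes expectation given everything that precedes the drawing of $g_k$. Outside Section 4, $C$ is a positive absolute constant that may change from line to line.

## 1.1 Related Work and Motivation

The analyses in [1, 2, 3, 7, 8] give upper bounds for TRish and its extensions. The curvature pairs of TRishBB v3 combine the averaged iterates of [5] with the aFIM of [6]. We know of no earlier lower bound for the resulting step size.

The closest ideas come from two sources. Kunstner, Balles and Hennig [9] showed by examples that the empirical Fisher matrix need not measure curvature, and that its inverse lengthens steps as gradients shrink. Mandt, Hoffman and Blei [10] used a diffusion approximation in which a constant step $\mu$ gives error $\mu\sigma^2/4$. A step inversely proportional to the noise therefore samples at a fixed temperature; see also [11]. This reasoning suggests the term $r/m$ in (1), but it treats the step as fixed and the covariance as known.

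In TRishBB v3, the same gradients generate both the Fisher matrix and the direction in which it is tested. This dependence produces the constant term in (1). Tan et al. [12] noticed a related dependence for BB steps based on averaged gradients.

Lower bounds for clipping [13] and stochastic line search [14] use instances on which the update is biased. Ours holds for symmetric noise on every instance of a class. Exact high-dimensional learning curves for adaptive step sizes are derived in [15], on bounded time intervals and for rules that do not use inner products between different gradients.

The experiments of [1] also motivate the question. On MNIST, TRishBB v3 accepts at most seven further BB steps between the ends of epochs one and five [1, Table 4]. The Fisher-based values are thus almost always too long. Our model does not cover neural networks, but it exhibits a mechanism that produces long steps.

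# 2. The TRishBB v3 Algorithm

Let $\alpha>0$, $0<\gamma_2\le\gamma_1$, and $\phi(\rho)=\min\{\gamma_1,\max\{\gamma_2,1/\rho\}\}$. Solving the trust-region subproblem of [1] gives

$$x_{k+1}=x_k-t_kg_k,\qquad t_k=\min\{\mu_k,\ \alpha\phi(\|g_k\|)\}. \tag{2}$$

First-order TRish corresponds to $t_k=\alpha\phi(\|g_k\|)$.

The iterations are grouped into cycles $I_j=\{k_j,\dots,jm\}$, where $k_j=(j-1)m+1$ and $j\ge1$. On $I_j$ the parameter $\mu_k$ has a constant value $\mu^{(j)}$. Fix $0<\mu_{\min}<\mu_{\max}$ and $\eta\in(0,1)$, and start from $\mu^{(1)}=\bar\mu_1=\mu_0>0$ and $\bar x_0=x_0/m$.

**TRishBB v3 (end of cycle $j$)**

1. Set $\bar x_j=\frac1m\sum_{k\in I_j}x_k$ and $s_j=\bar x_j-\bar x_{j-1}$.
2. Let the columns of $F_j$ be the latest $m_F$ gradients, ending with $g_{jm}$, or all gradients if there are fewer. Let $|F_j|$ be their number.
3. Set $y_j=F_jF_j^\top s_j/|F_j|$ and $\tilde\mu_j=s_j^\top s_j/(m\,s_j^\top y_j)$.
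4. Set $\bar\mu_{j+1}=\eta\bar\mu_j+(1-\eta)\tilde\mu_j$ and $\mu^{(j+1)}=\max\{\mu_{\min},\min\{\bar\mu_{j+1},\mu_{\max}\}\}$.

Once the memory is full,

$$\frac1{\tilde\mu_j}=\frac m{m_F}\sum_{k=jm-m_F+1}^{jm}\frac{(g_k^\top s_j)^2}{\|s_j\|^2}. \tag{3}$$

We put $M=\lceil m_F/m\rceil$. The main experiments of [1] use $\eta=0.9$ and $M\le4$, with $M=1$ on the three largest data sets.

# 3. Lower-Bound Analysis

We treat quadratic objectives and general strongly convex objectives together, under the following assumptions.

**Assumption 1 (Objective).** The function $f$ is $c$-strongly convex with $L$-Lipschitz gradient. We put $\kappa=L/c$ and place the minimizer at $0$.

**Assumption 2 (Gaussian oracle).** We have $g_k=\nabla f(x_k)+\xi_k$, where the $\xi_k$ are independent $N(0,\Sigma)$ vectors and $\Sigma\succ0$. We put $\sigma^2=\operatorname{tr}\Sigma$ and $r=\sigma^2/\|\Sigma\|$.

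**Assumption 3 (Quadratic model).** In some orthonormal basis, $f(x)=f^\star+\frac12\sum_i\lambda_ix_i^2$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$.

Assumption 2 gives an unbiased oracle in the sense of [1], with $M_g=\sigma^2$. It also makes $\tilde\mu_j$ well defined almost surely. Assumption 3 is the noisy quadratic model [16]. It includes a covariance proportional to the Hessian, which is the case that motivates Fisher approximations.

Set $\nu=1$ when Assumption 3 is in force and $\nu=\kappa$ otherwise. With $\tau$ as in (1), call cycle $j$ *short* if $\mu^{(j)}\le\tau$. In a short cycle, (2) is SG with the constant step $\mu^{(j)}\le1/L$.

The proof has two parts. If the step and the error are both small, the BB rule tends to increase the step. If the step is large, the error is rarely small.

## 3.1 Analysis of the Fisher Estimate

**Lemma 1.** Suppose Assumptions 1–3 hold, $m_F\le m$, and cycle $j$ is short with step $\mu$. Then

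$$\mathbb E_{k_j}[\mu/\tilde\mu_j]\le 2e_{k_j}+\mu\sigma^2\Big(3+\frac{2m}r\Big).$$

*Proof.* Condition on the past and number the iterations of the cycle $l=1,\dots,m$. Put $\rho_i=1-\mu\lambda_i\in[0,1)$. Since $\mathbb Eg_{l,i}=\lambda_i\rho_i^{l-1}x_{1,i}$, the sequence $\|\mathbb Eg_l\|$ is nonincreasing, and

$$\sum_l\|\mathbb Eg_l\|^2\le\sum_i\frac{\lambda_i^2x_{1,i}^2}{1-\rho_i^2}\le\frac{2e_{k_j}}\mu. \tag{4}$$

The fluctuation $\zeta_l=g_l-\mathbb Eg_l$ has independent coordinates

$$\zeta_{l,i}=\xi_{l,i}-(1-\rho_i)\sum_{u<l}\rho_i^{l-1-u}\xi_{u,i},\qquad \operatorname{Var}\zeta_{l,i}\le2\sigma_i^2. \tag{5}$$

Also $s_j=\mathbb Es_j-\mu z/m$, where

$$z_i=\sum_{u=1}^m b_{u,i}\xi_{u,i},\qquad b_{u,i}=\sum_{h=0}^{m-u-1}\rho_i^h.$$

Let $m\ge2$. The powers of $\rho_i$ are nonincreasing, so $b_{u,i}\ge\frac{m-u}{m-1}b_{1,i}$. Hence $\operatorname{Var}z_i\ge m\sigma_i^2b_{1,i}^2/3$. By (5), $\operatorname{Cov}(\zeta_{l,i},z_i)$ is the difference of two numbers in $[0,\sigma_i^2b_{1,i}]$. Gaussian conditioning gives

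$$\mathbb E\big\|\mathbb E[\zeta_l\mid z]\big\|^2=\sum_i\frac{\operatorname{Cov}(\zeta_{l,i},z_i)^2}{\operatorname{Var}z_i}\le\frac{3\sigma^2}m.$$

The final bound also holds for $m=1$, since then $z=0$.

The residual $g_l-\mathbb E[g_l\mid z]$ is centered and independent of $z$, with covariance at most $2\Sigma$. The unit vector $d=s_j/\|s_j\|$ is a function of $z$. Therefore

$$\mathbb E(g_l^\top d)^2\le\mathbb E\big\|\mathbb E[g_l\mid z]\big\|^2+2\|\Sigma\|\le\|\mathbb Eg_l\|^2+\frac{3\sigma^2}m+\frac{2\sigma^2}r.$$

Insert this into (3). By monotonicity, the average of $\|\mathbb Eg_l\|^2$ over the last $m_F$ indices is at most its average over the cycle, which is bounded using (4). ∎

The next estimate ignores the direction $s_j$. It serves for longer memories and nonquadratic objectives.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and cycle $j$ is short with step $\mu$. Let the columns of $G_j$ be the last $w=\min\{m,m_F\}$ gradients of the cycle. Then

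$$\mathbb E_k[e_{k_{j+1}}]\le\nu(e_k+\mu\sigma^2)\quad\text{for }k\in I_j, \tag{6}$$

$$\mathbb E_{k_j}\|G_j\|^2\le C\nu^2\Big(\frac{e_{k_j}}\mu+\sigma^2\Big(1+\frac wr\Big)\Big). \tag{7}$$

*Proof.* See Appendix A.1.

## 3.2 Analysis of the Optimality Gap

Since $\mu_k$ depends on past iterates, the stationary error of constant-step SG cannot be used directly. We need a bound that holds under arbitrary feedback.

**Lemma 3.** There are absolute constants $r_0,C_0$ with the following property. Suppose Assumptions 1 and 2 hold. Suppose either that $r\ge r_0$, with $\nu=\kappa$, or that Assumption 3 holds and $r\ge r_0\log_2(2\kappa)$, with $\nu=1$. Let $\mu_k>0$ in (2) be any function of the past. Then, for $0<a\le\tau$ and $0<\delta\le1$,

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P\Big[\mu_k\ge a,\ e_k<\frac{\delta a\sigma^2}{16\nu}\Big]\le C_0\delta.$$

*Proof.* See Appendix A.2.

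In the following theorems, $\varepsilon_M>0$ depends only on $M=\lceil m_F/m\rceil$. The starting point and all parameters other than $\eta$ are arbitrary.

**Quadratic case.**

**Theorem 1.** Suppose Assumptions 1–3 hold, $r\ge r_0\log_2(2\kappa)$, and $\eta\in[1/2,1)$. Then TRishBB v3 satisfies

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P\Big[e_k\ge\varepsilon_M\min\Big\{\tau\sigma^2,\frac rm,1\Big\}\Big]\ge\frac1{5M}.$$

**General strongly convex case.**

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $r\ge r_0$, and $\eta\in[1/2,1)$. Then TRishBB v3 satisfies

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P\Big[e_k\ge\frac{\varepsilon_M}{\kappa^4}\min\Big\{\tau\sigma^2,\frac rm,\frac{m_F}m,1\Big\}\Big]\ge\frac1{5M}.$$

*Proof of Theorems 1 and 2.* For Theorem 1 with $M=1$, put

$$Q_j=1/\tilde\mu_j,\qquad B=\tfrac15\min\{1,r/m\}.$$

In all other cases put

$$Q_j=\frac{2m}w\|G_j\|^2,\qquad B=\frac{\min\{w,r\}}{C\nu^2m},$$

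with $C$ sufficiently large. The memory meets $M$ cycles, and $Mm/m_F\le2$ when $M\ge2$. By (3) and Lemmas 1 and 2,

$$\frac1{\tilde\mu_j}\le\max_{j-M<i\le j}Q_i\quad(j\ge M),\qquad \mathbb E_{k_j}[\mu^{(j)}Q_j]\le\frac{e_{k_j}+\mu^{(j)}\sigma^2}B\quad(j\text{ short}). \tag{8}$$

Define

$$R=2\cdot4^M,\quad \delta=\frac1{10M(2C_0+1)},\quad a=\min\Big\{\tau,\frac{\delta B}{3R\nu\sigma^2}\Big\},\quad \theta=\frac{\delta a\sigma^2}{16\nu}.$$

Call cycle $j$ *quiet* if $\mu^{(j)}<a$ and $\mu^{(j)}Q_j\le1/R$.

*Step 1: many cycles are not quiet.* Split the cycles $j\ge2$ into consecutive blocks of length $M$. We always have $\bar\mu_{j+1}\ge\eta\bar\mu_j$. In a quiet cycle $\mu^{(j)}<\mu_{\max}$, so $\bar\mu_j\le\mu^{(j)}<a$.

Suppose every cycle of a block $i,\dots,j$ is quiet. Then (8) gives $\tilde\mu_j\ge R\eta^M\bar\mu_i$, and

$$\bar\mu_{j+1}\ge\eta^M\big(1+(1-\eta)R\big)\bar\mu_i\ge\eta^{-M}\bar\mu_i.$$

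The last inequality follows from the convexity of $\eta^{-2M}$, by checking $\eta=1/2$ and $\eta=1$.

Thus $\min\{\bar\mu_j,a\eta^{-M}\}$ is multiplied by at least $\eta^{-M}$ over an entirely quiet block, and by at least $\eta^M$ over any block. This quantity is bounded above. The entirely quiet blocks can therefore outnumber the others by at most a deterministic constant. It follows that

$$\liminf_{J\to\infty}\frac1J\sum_{j\le J}\mathbb P[j\text{ is not quiet}]\ge\frac1{2M}. \tag{9}$$

*Step 2: such cycles require large errors.* Put

$$\pi_j=\frac1m\sum_{k\in I_j}\mathbb P[e_k\ge\theta],\qquad \pi_j'=\frac1m\sum_{k\in I_j}\mathbb P[e_k<\theta,\ \mu_k\ge a].$$

Then $\mathbb P[\mu^{(j)}\ge a]\le\pi_j+\pi_j'$.

For $k\in I_{j-1}$ let $D_k=\{e_k<\theta,\ \mu_k<a\}$. The average of $\mathbb P[D_k^c]$ over these $k$ is $\pi_{j-1}+\pi'_{j-1}$. On $D_k$, (6) gives $\mathbb E_k[e_{k_j}]\le2\nu a\sigma^2$. By (8) and Markov's inequality,

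$$\mathbb P\big[D_k,\ \mu^{(j)}<a,\ \mu^{(j)}Q_j>1/R\big]\le\frac{3R\nu a\sigma^2}B\le\delta.$$

Averaging over $k\in I_{j-1}$ yields

$$\mathbb P[j\text{ is not quiet}]\le\pi_j+\pi_j'+\pi_{j-1}+\pi'_{j-1}+\delta.$$

By (9) and Lemma 3,

$$2\liminf_{J\to\infty}\frac1J\sum_{j\le J}\pi_j\ge\frac1{2M}-(2C_0+1)\delta=\frac2{5M}.$$

Substituting $a$ and $B$ into $\theta$ gives both theorems. ∎

## 3.3 Comparison with TRish and with the True Hessian

Once TRish is tuned to the accuracy $\min\{1,r/m\}$, the Fisher-based rule can improve on its limiting error by at most a factor depending on $M$ and $\gamma_1/\gamma_2$.

**Corollary 1.** In the setting of Theorem 1, suppose $\alpha\le\gamma_2/(\gamma_1^2L)$, $\alpha\gamma_2\le\mu_{\max}$, and $\alpha\gamma_2\sigma^2\le\min\{1,r/m\}$. Let $e_k^{\rm TR}$ be the error of TRish with the same $(\alpha,\gamma_1,\gamma_2)$. Then

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb Ee_k\ge\frac{2\varepsilon_M}{5M}\Big(\frac{\gamma_2}{\gamma_1}\Big)^2\limsup_{k\to\infty}\mathbb Ee_k^{\rm TR}.$$

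*Proof.* For TRish, $t_k-\alpha\gamma_2$ is nonnegative and even in $g_{k,i}$. The conditional mean of $g_{k,i}$, given its absolute value and the other coordinates, has the sign of $x_{k,i}$. Hence $x_{k,i}\mathbb E_k[t_kg_{k,i}]\ge\alpha\gamma_2\lambda_ix_{k,i}^2$, and

$$\mathbb E_k[x_{k+1,i}^2]\le(1-\alpha\gamma_2\lambda_i)x_{k,i}^2+\alpha^2\gamma_1^2\sigma_i^2.$$

This gives $\limsup_k\mathbb Ee_k^{\rm TR}\le\alpha\gamma_1^2\sigma^2/(2\gamma_2)$. Now apply Theorem 1, in which $\tau=\alpha\gamma_2$. ∎

For a comparison with the true Hessian, take $f(x)=\frac12\|x\|^2$ and $\Sigma=I/n$, with $n\ge\max\{m,r_0\}$ and $m\ge\max\{2,m_F\}$. Let $\eta\ge1/2$, $\mu_{\min}\le1/m$ and $\alpha\gamma_2,\mu_{\max}\ge1$. The choice $y_j=\nabla^2f\,s_j$ gives $\tilde\mu_j=1/m$ and $\mathbb Ee_k\to1/(4m-2)$. With the aFIM, the long-run average error is at least $\varepsilon_1/5$ for every such $m$.

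If $y_j$ is multiplied by a constant $\vartheta$, our proof gives (1) with its last two terms divided by $\vartheta$. Rescaling the aFIM therefore moves the barrier to a level chosen by the user.

# 4. An Exactly Solvable Example

## 4.1 Setup and Limiting Error

Fix $\sigma,\alpha,\gamma_1,\gamma_2,\mu_0,\mu_{\min},\mu_{\max}$ and $\eta\in[4/5,1)$. In dimension $n$ take

$$f(x)=\frac\lambda2\|x\|^2,\qquad \Sigma=\frac{\sigma^2}nI,$$

so that $\kappa=1$ and $r=n$. Let $\lambda$, $m$ and $m_F$ depend on $n$, with

$$m\to\infty,\quad \frac mn\to\beta\in[0,\infty),\quad \frac{m_F}m\to\omega\in(0,\infty),\quad \lambda m\log^2n\to0. \tag{10}$$

The last condition means that noise dominates the motion within a cycle. Define

$$W(u)=\max\{0,\min\{u,2-u\}\},\qquad \chi(\omega)=3\int_0^\omega W(u)^2\,du,\qquad \mathcal E=\frac1{4\beta+2\chi(\omega)/\omega}.$$

**Theorem 3.** In this setting, let $\mu^\star=4\mathcal E/\sigma^2$ and

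$$t^\star=\min\big\{\alpha\phi(\sigma),\ \max\{\mu_{\min},\min\{\mu^\star,\mu_{\max}\}\}\big\}.$$

Then, for any starting points, TRishBB v3 satisfies

$$\lim_{n\to\infty}\ \limsup_{k\to\infty}\Big|\mathbb Ee_k-\frac{t^\star\sigma^2}4\Big|=0.$$

In particular, if $\mu_{\min}\le\mu^\star\le\min\{\mu_{\max},\alpha\phi(\sigma)\}$, the limiting error is $\mathcal E$, which does not depend on $\sigma$.

*Proof.* Constants in this proof may depend on the fixed parameters and on $\beta,\omega$, and $o(1)$ refers to $n\to\infty$. After the first cycle, $t_k\in[t_-,\alpha\gamma_1]$ with $t_-=\min\{\mu_{\min},\alpha\gamma_2\}$. Moreover, $t_k$ is a $C$-Lipschitz function of $\|g_k\|^2$. Put $\theta_j=\min\{\mu^{(j)},\alpha\phi(\sigma)\}$.

*Step 1: reduction to the step size.* Let $v_k=\lambda x_k$, so that $\|v_k\|^2=2\lambda e_k$ and

$$e_{k+1}-e_k=-2\lambda t_ke_k-t_kv_k^\top\xi_k+\tfrac\lambda2t_k^2\|g_k\|^2.$$

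Reversing the sign of $\xi_k$ changes $\|g_k\|^2$ by $4|v_k^\top\xi_k|$. Hence $|\mathbb E_k[t_kv_k^\top\xi_k]|\le C\,\mathbb E_k(v_k^\top\xi_k)^2\le C\lambda e_k/n$, and

$$\mathbb E_k[e_{k+1}]-e_k=-2\lambda\big(\mathbb E_k[t_k]+O(1/n)\big)e_k+\tfrac\lambda2\mathbb E_k[t_k^2\|g_k\|^2]. \tag{11}$$

Also $\mathbb E_k(e_{k+1}-e_k)^2\le o(\lambda)(1+e_k^2)$. For large $n$, these estimates give $\mathbb E_k[e_{k+1}^2]\le(1-\lambda t_-)e_k^2+C\lambda$. Thus, for all sufficiently large $k$,

$$\mathbb Ee_k^2\le C,\qquad \mathbb E(\|g_k\|^2-\sigma^2)^2=o(1).$$

Put $e^\star=t^\star\sigma^2/4$. For such $k\in I_j$, (11) and the Cauchy–Schwarz inequality give

$$\mathbb Ee_{k+1}-e^\star=(1-2\lambda t^\star)(\mathbb Ee_k-e^\star)+\lambda R_k,\qquad |R_k|\le C\big(\mathbb E|\theta_j-t^\star|^2\big)^{1/2}+o(1).$$

It therefore suffices to show that $u_j=\bar\mu_j/\mu^\star$ tends to $1$ in probability as $n\to\infty$, uniformly over all sufficiently late $j$.

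*Step 2: the BB estimate.* Fix a late stretch of $J=\lceil\log^2n\rceil$ consecutive cycles. Their estimates involve $O(mJ)$ iterations. Over these, $\mathbb E\sum_k\|v_k\|^2\le C\lambda mJ\to0$, and Gaussian concentration gives $\max_k|\|\xi_k\|-\sigma|\to0$ in probability. The statements below hold throughout the stretch with probability $1-o(1)$.

For a given $j$, let $G$ and $\Xi$ have columns $g_{jm-i}$ and $\xi_{jm-i}$, for $0\le i<\max\{2m,m_F\}$. Let $\Pi$ project onto the first $m_F$ indices. Then $\|G-\Xi\|=o(1)$ and $\|\Xi\|\le C$. Counting how often each step occurs in $s_j=\frac1m\sum_{k\in I_j}(x_k-x_{k-m})$ gives

$$s_j=-\sum_iW(i/m)\,t_{jm-i}\,g_{jm-i}. \tag{12}$$

Here $t_{jm-i}=\theta_j+o(1)$ for $i<m$, and $t_{jm-i}=\theta_{j-1}+o(1)$ for $m\le i<2m$.

For a fixed unit vector $b$, the vector $\Xi b$ is independent of $\Xi(I-bb^\top)$. Consequently

$$\Xi^\top\Xi b=\|\Xi b\|^2b+\frac{\sigma\|\Xi b\|}{\sqrt n}(I-bb^\top)\Gamma$$

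in law, where $\Gamma$ is an independent standard Gaussian vector. It follows that

$$\|\Xi b\|^2=\sigma^2+o(1),\qquad \|\Pi\Xi^\top\Xi b\|^2=\sigma^4\big(\|\Pi b\|^2+m_F/n\big)+o(1).$$

For each fixed tolerance, the failure probability is exponentially small in $n$.

Both expressions are quadratic forms in $b$. By polarization, the estimates hold simultaneously for all unit vectors in the plane spanned by $(W(i/m)1_{i<m})_i$ and $(W(i/m)1_{i\ge m})_i$. The normalized coefficient vector in (12) is within $o(1)$ of this plane.

Put $z_j=\theta_{j-1}/\theta_j$, $A=\chi(\min\{\omega,1\})$ and $A'=\chi(\omega)-A$, so that $0\le A'\le A$. Passing to Riemann sums in (3) gives

$$\frac1{\tilde\mu_j}=\sigma^2\Big(\beta+\frac{A+A'z_j^2}{\omega(1+z_j^2)}\Big)+o(1).$$

Since $\theta_j$ is a truncation of $\bar\mu_j$, the ratio $z_j$ lies between $1$ and $u_{j-1}/u_j\le1/\eta$. The leading term is thus bounded away from zero. With $\beta'=\beta+A'/\omega$ and $\omega'=(A-A')/\omega$, inversion gives

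$$u_{j+1}=\eta u_j+(1-\eta)\Psi(z_j)+o(1),\qquad \Psi(z)=\frac{\beta'+\omega'/2}{\beta'+\omega'/(1+z^2)}. \tag{13}$$

The value $\Psi(z)$ lies between $1$ and $(1+z^2)/2$.

*Step 3: convergence of the recursion.* The vector $s_j$ is known before $\xi_{jm}$ is drawn. So $g_{jm}^\top s_j/\|s_j\|$ is conditionally Gaussian with variance $\sigma^2/n$. Keeping only this term in the definition of $\tilde\mu_j$ gives $\mathbb E\tilde\mu_j^{1/4}\le Cn^{1/4}$. Subadditivity of the fourth root then gives $\sup_j\mathbb Eu_j^{1/4}\le Cn^{1/4}$.

Thus $u_j\le n^2$ at the start of the stretch, with probability $1-o(1)$. By (13), $1/2-o(1)\le u_j\le2$ throughout its second half. There,

$$|\Psi(z_j)-1|\le\frac12\Big|\frac{u_{j-1}^2}{u_j^2}-1\Big|\le\Big(1+\frac1\eta\Big)|u_j-u_{j-1}|+o(1).$$

Write $U_j=|u_j-1|$ and $V_j=|\Psi(z_j)-1|$. Since $(1-\eta^2)/\eta\le0.45$,

$$U_{j+1}\le\eta U_j+(1-\eta)V_j+o(1),\qquad V_{j+1}\le0.45(U_j+V_j)+o(1).$$

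So $\max\{U_j,V_j/0.95\}$ contracts by a fixed factor below one, up to an additive $o(1)$. It is $o(1)$ at the end of the stretch, as required. ∎

## 4.2 Discussion

**Table 1: Limiting error $\mathcal E$ under (10) when no safeguard is active.**

| Memory ratio $\omega=\lim m_F/m$ | General $\beta=\lim m/n$ | $\beta=0$ |
|---|---|---|
| $\omega\le1$ | $1/(4\beta+2\omega^2)$ | $1/(2\omega^2)$ |
| $\omega=1$ | $1/(4\beta+2)$ | $1/2$ |
| $\omega\ge2$ | $1/(4\beta+4/\omega)$ | $\omega/4$ |

**Sharpness.**

Take $m_F=m$, $\sigma\ge1/\gamma_2$ and $\mu_{\min}\le\mu^\star$. The limiting error is

$$\min\Big\{\frac{\tau\sigma^2}4,\ \frac1{4\beta+2}\Big\}\le\frac12\min\Big\{\tau\sigma^2,\frac1\beta,1\Big\}.$$

Theorem 1 is therefore sharp up to a constant for $m_F=m$, and none of its three terms can be removed.

**Cycle length and memory.**

Let $\beta=0$ and suppose no safeguard is active. Since $\chi(\omega)\le1.28\,\omega$ for all $\omega$, no memory ratio gives a limiting error below $0.39$. For $\omega\le1$, the error grows quadratically in $m/m_F$, even though the BB formula divides by $m$. Identity (12) explains this. The stored gradients are the most recent ones, and these carry the least weight in $s_j$.

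# 5. Conclusion

Under additive Gaussian noise of sufficiently high effective rank, and with $\eta\ge1/2$, the accumulated Fisher rule limits the accuracy of TRishBB v3. In the noisy quadratic model with $m_F\le m$, the long-run error is at least of order $\min\{\tau\sigma^2,r/m,1\}$. An isotropic example attains this order for $m_F=m$. An error below the order of $\min\{r/m,1\}$ therefore requires a small step cap or small noise, as it does for constant-step SG.

**Future work.**

We have not optimized $r_0$ or $\varepsilon_M$, and our $\varepsilon_M$ decays exponentially in $M$. It remains open whether the factor $\kappa^{-4}$ in Theorem 2 can be removed. It also remains open whether the barrier extends to the state-dependent noise of general finite sums, or to matrix-valued updates such as adaQN.

# Appendix A. Proofs of the Auxiliary Lemmas

## A.1 Proof of Lemma 2

Put $\rho=1-\mu c$. The map $x\mapsto x-\mu\nabla f(x)$ is $\rho$-Lipschitz and fixes $0$. Hence $\mathbb E_k\|x_{k_{j+1}}\|^2\le\|x_k\|^2+\mu\sigma^2/c$, which gives (6) with $\nu=\kappa$. Under Assumption 3, the same calculation in each coordinate gives $\nu=1$.

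For (7), condition on the past and number the iterations $l=1,\dots,m$. By contraction, the recursion has a stationary solution $x_l'$ driven by the same noise. It satisfies $\mathbb E\nabla f(x_l')=0$ and $\mathbb E\|x_l'\|^2\le\mu\sigma^2/c$. Thus $\|\mathbb Eg_l\|\le L\rho^{l-1}\mathbb E\|x_1-x_1'\|$, and

$$\|\mathbb EG_j\|^2\le\sum_l\|\mathbb Eg_l\|^2\le4\nu^2(e_{k_j}/\mu+\sigma^2)$$

with $\nu=\kappa$. Under Assumption 3, this holds with $\nu=1$ by (4).

Fix a unit vector $b\in\mathbb R^w$ and put $Y_b=(G_j-\mathbb EG_j)b$. Changing $\xi_u$ by $h$ changes $g_u$ by $h$, and changes $g_l$ by at most $\mu L\rho^{l-1-u}\|h\|$ for $l>u$. These coefficients sum to at most $1+\kappa\le2\kappa$. By Young's convolution inequality, $Y_b$ is $\ell_u$-Lipschitz in $\xi_u$, with $\sum_u\ell_u^2\le4\kappa^2$.

Hence $Y_b$ is $2\nu$-Lipschitz in the whole noise sequence, and the Efron–Stein inequality gives $\mathbb E\|Y_b\|^2\le4\nu^2\sigma^2$, with $\nu=\kappa$. Under Assumption 3, apply the argument to each coordinate of (5), whose coefficients have absolute sum at most $2$. Both conclusions then hold with $\nu=1$.

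Gaussian concentration for Lipschitz functions [18] gives

$$\mathbb P\big[\|Y_b\|>2\nu\sigma(1+y/\sqrt r)\big]\le e^{-y^2/2}\qquad(y\ge0).$$

The unit sphere of $\mathbb R^w$ has a $1/2$-net with at most $5^w$ points, and $\|G_j-\mathbb EG_j\|$ is at most twice the maximum of $\|Y_b\|$ over this net. A union bound gives $\mathbb E\|G_j-\mathbb EG_j\|^2\le C\nu^2\sigma^2(1+w/r)$, which proves (7). ∎

## A.2 Proof of Lemma 3

We use a negative power of the distance as a Lyapunov function, as in classical proofs of transience for random walks [17].

In the general case put $P=I$ and $\lambda=L$. In the quadratic case, let $\lambda=2^{-l}L$ for an integer $l\ge0$, and let $P$ project onto the coordinates with $\lambda_i\in(\lambda/2,\lambda]$. Put $\sigma_P^2=\operatorname{tr}(P\Sigma)$ and $r_P=\sigma_P^2/\|\Sigma\|$. Suppose $r_P\ge r_1$, where $r_1\ge34$ is an absolute constant chosen below.

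Fix $k$ and omit it where convenient. Write $v=\nabla f(x)$ and $t(\rho)=\min\{\mu_k,\alpha\phi(\rho)\}$. The function $t(\rho)$ is nonincreasing, and $\rho\,t(\rho)$ is nondecreasing. Put $\bar t=t(\|v\|+\sigma)$ and $\Phi_k=\|Px_k\|^{-2}$. We claim that

$$\mathbb E_k[\Phi_{k+1}]\le\Phi_k-C^{-1}\min\{1,\bar t^2\sigma_P^2\Phi_k\}\,\Phi_k+C\lambda^2/\sigma_P^2. \tag{14}$$

*Step 1: moment bounds.* Let $d=Px/\|Px\|$ and $g_\perp=(P-dd^\top)g$. Define

$$T=\frac{t(\|g\|)}{\bar t},\qquad X=\min\Big\{1,\frac{\|g_\perp\|}{\sigma_P}\Big\},\qquad Z=\frac{d^\top\xi}{\sigma_P}.$$

The variable $Z$ is centered Gaussian with variance at most $1/r_P$.

If $Y$ is Gaussian with any mean and covariance $S\preceq s^2I$, diagonalization gives $\mathbb Ee^{-y\|Y\|^2}\le(1+2ys^2)^{-\operatorname{tr}S/(2s^2)}$. Integrating against $y^{l-1}/(l-1)!$ yields

$$\mathbb E\|Y\|^{-2l}\le(\operatorname{tr}S-2ls^2)^{-l}\qquad\text{if }\operatorname{tr}S>2ls^2.$$

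Apply this with $s^2=\|\Sigma\|$ and $l\le8$ to $g$ and to $g_\perp$. The covariance of $g_\perp$ has trace at least $\sigma_P^2-\|\Sigma\|$. The two monotonicity properties of $t$ give

$$T\le1+\frac{\|\xi\|+\sigma}{\|g\|},\qquad \frac1T\le1+\frac{\|\xi\|}\sigma.$$

Hence the eighth moments of $T$, $1/T$ and $1/X$ are at most $C$.

The same bounds give $\mathbb E\Phi_1<\infty$, because $\|Px_1\|\ge t_0\|g_\perp\|$. If $Px_0=0$, take for $d$ any unit vector in the range of $P$.

*Step 2: proof of (14).* Put $h=\bar t\sigma_P/\|Px\|$ and $b=\lambda\|Px\|/\sigma_P$. Then

$$\frac{\Phi_{k+1}}{\Phi_k}\le\frac1{(1-p)^2+q^2},\qquad q=hTX,\qquad p=p_0+p_1,$$

where $p_0=t_kd^\top v/\|Px\|$ satisfies $|p_0|\le hbT$, and $p_1=hTZ$.

If $h$ exceeds a large absolute constant $h_0$, the expected ratio is at most $\mathbb E_kq^{-2}\le1/2$, and (14) holds. Assume now that $h\le h_0$. For real $p$ and $q>0$,

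$$\frac1{(1-p)^2+q^2}\le\frac1{1+q^2}+2p+4|p|q+48p^2+\frac{1_{\{p>1/2\}}}{q^2}. \tag{15}$$

For $p>1/2$ this is immediate. For $p\le1/2$ it follows from Taylor's formula: the second derivative in $p$ is at most $96$, and the first derivative at $0$ differs from $2$ by at most $4q$.

We next show that $\mathbb E_kp_1\le Chb$. In the quadratic case, compare the two signs of $\xi_i$. The sign for which $\xi_ix_i\ge0$ gives the larger $\|g\|$, and hence no larger a step. Thus $x_i\mathbb E_k[t_k\xi_i]\le0$ for each $i$, and $\mathbb E_kp_1\le0$.

In the general case put $\rho_\pm=\|v\pm\xi\|$. Then $|\rho_+-\rho_-|\le2\|v\|$ and $\max\rho_\pm\ge\|\xi\|$, so

$$|t(\rho_+)-t(\rho_-)|\le\big(t(\rho_+)+t(\rho_-)\big)\frac{2\|v\|}{\|\xi\|}.$$

Symmetry gives $|\mathbb E_k[t_kd^\top\xi]|\le2\|v\|\,\mathbb E_kt_k$. Hence $\mathbb E_kp_1\le CL\bar t=Chb$.

The remaining terms of (15) are bounded using Step 1. Jensen's inequality gives

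$$\mathbb E_k\frac{q^2}{1+q^2}\ge\frac1{1+\mathbb E_kq^{-2}}\ge\frac{h^2}C.$$

Hölder's inequality gives

$$\mathbb E_k[|p|q]\le C(hb+h^2r_P^{-1/2}),\qquad \mathbb E_kp^2\le C(b^2+h^2/r_P).$$

Finally, $1_{\{p>1/2\}}\le16p_0^2+256p_1^4$, so the last term of (15) has expectation at most $C(b^2+h^2/r_P^2)$. Altogether,

$$\mathbb E_k[\Phi_{k+1}/\Phi_k]\le1-h^2/C+C\big(hb+b^2+h^2r_P^{-1/2}\big).$$

Choose $r_1$ large enough to absorb the last term, and apply Young's inequality to $hb$. The right side is then at most $1-h^2/C+Cb^2$. Since $h^2=\bar t^2\sigma_P^2\Phi_k$ and $b^2\Phi_k=\lambda^2/\sigma_P^2$, this proves (14).

*Step 3: time averages.* Let $A_{k,P}$ be the event that $\mu_k\ge a$ and $\lambda\|Px_k\|^2\le\delta a\sigma_P^2$. On this event $\bar t\ge a$. Since $a\lambda\le1$, we also have

$$\min\{1,\bar t^2\sigma_P^2\Phi_k\}\,\Phi_k\ge\frac{\lambda^2}{\delta\sigma_P^2}.$$

Summing (14) therefore gives

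$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P[A_{k,P}]\le C\delta. \tag{16}$$

In the general case $L\|x_k\|^2\le2\kappa e_k$, so the event in the lemma is contained in $A_{k,I}$.

In the quadratic case there are at most $\log_2(2\kappa)$ nonzero projectors $P$. Take $r_0=2r_1$. The projectors with $r_P<r_1$ then carry total variance at most $\sigma^2/2$.

If $e_k<\delta a\sigma^2/16$, then $\sum_P\lambda\|Px_k\|^2\le4e_k<\delta a\sigma^2/4$. The projectors with $\lambda\|Px_k\|^2>\delta a\sigma_P^2$ thus carry total variance at most $\sigma^2/4$. So the indicator of the event in the lemma is at most

$$4\sum_{P:\,r_P\ge r_1}\frac{\sigma_P^2}{\sigma^2}\,1_{A_{k,P}},$$

and (16) completes the proof. ∎
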